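# The Manifoldron Revisited: Universal Boundary Approximation via Empty Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Manifoldron of Wang *et al.* classifies points by means of a trimmed Delaunay triangulation of each class. Its main guarantee is the universal boundary approximation theorem: with enough samples, the learned decision boundary lies near the true one, and the classifier is close to the target in $L_2$. We give a short proof that rests on the empty-ball property, compactness and one union bound. It makes no regularity assumption on the true boundary, which may even have positive volume. We then reduce the conversion of a Manifoldron into a ReLU network to one formula. Separately, we show that the theorem also holds when trimming uses a fixed number of neighbors, a case the original proof does not treat.

## I. Introduction

A classifier can partition the sample space directly from data, without fitting parameters. The Manifoldron [1] does so by triangulating each class, discarding long simplices, and labeling a point by the piece that contains it or lies closest to it. Proposition 1 of [1] asserts that this procedure recovers any binary function and its decision boundary.

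The proof in [1] works along the boundary. It lays out a grid of balls, populates them by a Chernoff bound, and argues that samples in adjacent balls are joined by Delaunay edges. It then assembles these edges into an envelope and bounds the volume of a tube of radius $4r$ around the true boundary by $\mathcal O(r)$. Two of these steps need repair. Samples in adjacent balls need not be joined, and the tube estimate does not follow from the hypotheses.

We work inside the classes instead. We fix a compact core of each class, so that the two cores fill almost all of the cube and come close to every point. A Delaunay simplex has an empty circumball, and large balls touching a core do not stay empty. The cores are therefore covered by short simplices, and both assertions of the theorem follow from this one inclusion.

**Main contributions.** (i) We prove the theorem with no grid, concentration inequality, edge analysis or tube estimate. The whole proof is in Section IV-A. (ii) We give a short derivation of the link to neural networks, using a known type of gate. (iii) We show why the prediction conventions fixed in Section III matter, and we extend the theorem to fixed numbers of neighbors. Item (i) does not depend on (ii) or (iii).

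## II. Related Work

We know of no proof of the theorem other than that of [1], which builds on [2]. Our ingredients come from two areas.

**Delaunay methods and set estimation.** The geometric step in Lemma 1 is the classical relation between empty balls, $\alpha$-shapes and Delaunay triangulations [3], [4]. Heikkilä [5] combines empty balls with a finite cover to show that Delaunay edges shrink on a strictly convex support. Belkin, Hsu and Mitra [6] and Liu and Yin [7] analyze predictors built on one triangulation of the whole sample. Cuevas, Fraiman and Pateiro-López [8] deduce convergence in measure from convergence of sets and their boundaries, when the limiting boundary is null. Inferring a label from a nearby sample is the argument of Cover and Hart [9]. The local Poisson approximation in Section V-B is also standard [10]. What we add is the application of the empty-ball argument to compact sets of density points, which removes all analysis of the boundary.

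**Polytopes and ReLU networks.** The network in [1] uses the fan-shaped functions of [11]. Lee and Ye [12] approximate the indicator of a simplicial complex with one shallow gate per simplex, followed by max pooling. Section IV-B uses their idea with a sum in place of the maximum, and we claim no novelty for it.

## III. Manifoldron

Let $\Omega=[-B,B]^D$, let $\mathfrak m$ be Lebesgue measure, and let $\Gamma_{x,r}$ be the closed ball in $\mathbb R^D$ with center $x$ and radius $r$. Distances to the empty set are infinite. From labeled samples in $\Omega$, the classifier $\tilde g$ is built as follows. As in the proof in [1], feature bagging is not used.

**Delaunay triangulation.** The samples of each class $c\in\{0,1\}$ are triangulated separately. We use the standard properties [13]. If the convex hull of a finite set $V$ has interior points, it is covered by the Delaunay $D$-simplices of $V$, whose open circumballs miss $V$. Conversely, a $D$-simplex with vertices in $V$ is Delaunay if its closed circumball contains no other point of $V$.

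**Simplex trimming.** A $D$-simplex is retained if its vertices are pairwise neighbors. Following the proof in [1], two samples are neighbors if their distance is at most a threshold $\rho$, called $4r$ there. Let $\mathcal S_c$ be the union of the retained simplices of class $c$, and put $d(x)=\operatorname{dist}(x,\mathcal S_0\cup\mathcal S_1)$.

**Envelope detection.** The envelope of class $c$ consists of the facets that belong to exactly one retained simplex of that class. Their union is $\partial\mathcal S_c$.

**Sample prediction.** A point of $\mathcal S_c$ receives the label $c$. The overlap $\mathcal S_0\cap\mathcal S_1$ is not addressed in [1]. We label it $1$, as [1] labels the true boundary. This choice matters only when that boundary has positive volume.

An *exterior* point, meaning one outside $\mathcal S_0\cup\mathcal S_1$, receives the label of the closest envelope. We allow any way of measuring closeness for which
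$$
\tilde g(x)\text{ is the label of some sample within distance }d(x)+\rho\text{ of }x. \tag{1}
$$
On $\mathcal S_0\cup\mathcal S_1$, condition (1) is automatic. For an exterior point, the nearest envelope facet is at distance $d(x)$ and has diameter at most $\rho$. Hence (1) holds for the nearest-facet rule and for the nearest-vertex ("point2point") rule of [1].

The hyperplane projection rule of [1] is applied to facets returned by a neighborhood query, whose form is not specified there. It satisfies (1) when the query returns facets having a vertex within the range in (1). Section V treats queries by count, and also the rule with no query.

## IV. Properties of the Manifoldron

### A. Manifold Characterization Capability

**Definition 1** ([1]). Let $\mathcal R_0\cup\mathcal R_1=\Omega$, where neither set contains an interior point of the other, and put $\mathcal H(g)=\overline{\mathcal R}_0\cap\overline{\mathcal R}_1$. A *binary function* $g:\Omega\to\{0,1\}$ is given by $g=0$ on $\mathcal R_0\setminus\mathcal H(g)$ and $g=1$ on $\mathcal R_1$. We write
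$$
\mathcal H_\epsilon(g)=\{x\in\Omega:\operatorname{dist}(x,\mathcal H(g))\le\epsilon\},\qquad
\mathcal H(\tilde g)=\overline{\{\tilde g=0\}}\cap\overline{\{\tilde g=1\}}.
$$

Put $G_c=g^{-1}(c)$. Since the two clauses define $g$ on all of $\Omega$, we have $\mathcal H(g)\subset\mathcal R_1$. Thus $G_1=\mathcal R_1$ is closed. Also, $g$ is locally constant off $\mathcal H(g)$, and convex sets are connected, so
$$
g\text{ is constant on }\Omega\cap\Gamma_{x,\epsilon}\quad\text{for every }x\in\Omega\setminus\mathcal H_\epsilon(g). \tag{2}
$$

**Assumption 1.** The $n$ samples are drawn independently from a distribution $\mathbb P_X$ with positive density on $\Omega$, and are labeled by $g$.

**Proposition 1** (universal boundary approximation). *Let $g$ be a binary function, let $\epsilon_1,\epsilon_2>0$ and $\delta\in(0,1)$, and let Assumption 1 hold. For every sufficiently small $\rho>0$ there is $n^*$ such that, for $n\ge n^*$, with probability at least $1-\delta$:*

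1. $\mathcal H(\tilde g)\subset\mathcal H_{\epsilon_1}(g)$;
2. $\int_\Omega|\tilde g-g|^2\,dx\le\epsilon_2$.

As in [1], the threshold depends on $g$ and the error tolerances, and $n^*$ also depends on $\delta$, the threshold and $\mathbb P_X$.

**Definition 2.** A point $x$ is *surrounded* by a measurable set $G$ if every open ball with $x$ in its closure meets $G$ in positive measure.

**Lemma 1.** *Let $G\subset\Omega$ be measurable.*

*(a) Almost every point of $G$ is surrounded by $G$.*

*(b) Let $C$ be a compact set of points surrounded by $G$, and let $\rho>0$. There are finitely many subsets of $G$, each of positive measure, such that whenever a finite set $V$ meets all of them, $C$ is covered by Delaunay simplices of $V$ of diameter less than $\rho$.*

*Proof.* An open ball with $x$ in its closure can be shrunk toward $x$ by a homothety. It stays inside the original ball and keeps $x$ in its closure.

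(a) If $x$ is not surrounded, shrinking shows that every small ball $\Gamma_{x,2s}$ contains a ball of radius $s$ meeting $G$ in a null set. So $G$ does not have density $1$ at $x$. By Lebesgue's density theorem [14, Ch. 7], $G$ has density $1$ at almost all of its points.

(b) Call an open ball a *test ball* if it has diameter $\rho$ and its closure meets $C$. A test ball meets $G$ in positive measure, and hence so does a slightly smaller concentric ball. This smaller intersection lies in every test ball with a nearby center. The centers of test balls form a compact set, so there are finitely many such intersections of which every test ball contains one.

Suppose $V$ meets them all, so that it meets every test ball, and let $x\in C$. Every open half-space with $x$ on its boundary contains a test ball. Thus $x$ is interior to the convex hull of $V$, and lies in a Delaunay simplex. The circumball of this simplex has diameter less than $\rho$, since otherwise shrinking it toward $x$ would give a test ball that misses $V$. $\square$

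*Proof of Proposition 1.* By Lemma 1(a) and inner regularity of $\mathfrak m$, there are compact sets $C_c\subset G_c$, consisting of points surrounded by $G_c$, with
$$
\mathfrak m\big(\Omega\setminus(C_0\cup C_1)\big)\le\epsilon_2. \tag{3}
$$
The points surrounded by their own class have full measure and so are dense. Adding finitely many of them, we arrange that every point of $\Omega$ is within $\epsilon_1/2$ of $C_0\cup C_1$. Since $C_0$ is compact and disjoint from the closed set $G_1$, we can take any
$$
0<\rho<\min\{\epsilon_1/2,\ \operatorname{dist}(C_0,G_1)\}.
$$

Apply Lemma 1(b) to both classes. It gives $M$ sets in total, each of probability at least some $p>0$. The probability that one of them contains no sample is at most $Me^{-np}$, which is at most $\delta$ when
$$
n\ge n^*=p^{-1}\log(M/\delta).
$$
Outside this event, $C_0\subset\mathcal S_0$ and $C_1\subset\mathcal S_1$.

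*Property 1.* We now have $d\le\epsilon_1/2$ on $\Omega$. By (1), $\tilde g(x)$ is always the label of a sample within $\epsilon_1$ of $x$. By (2), $\tilde g=g$ on the relatively open set $\Omega\setminus\mathcal H_{\epsilon_1}(g)$. So $\tilde g$ is locally constant there, and this set misses $\mathcal H(\tilde g)$.

*Property 2.* On $C_1\subset\mathcal S_1$ we have $\tilde g=1$. The set $\mathcal S_1$ lies within $\rho$ of $G_1$ and so misses $C_0$. Hence $\tilde g=0$ on $C_0\subset\mathcal S_0$. Thus $\tilde g=g$ on $C_0\cup C_1$, and (3) finishes the proof. $\square$

**Null boundaries.** Suppose $\mathfrak m(\mathcal H(g))=0$, as the tube estimate in [1] requires. Then each $C_c$ can be chosen in the interior of $G_c$. Interior points are plainly surrounded, so Lemma 1(a) is not needed. Taking also $\rho<\operatorname{dist}(C_1,G_0)$ keeps the overlap away from both cores, so the overlap may be labeled arbitrarily.

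### B. Link to a Neural Network

Let $K$ be the least number of $D$-simplices with disjoint interiors whose union is $\{\tilde g=1\}$ up to a null set. This number is finite when closeness is the minimum distance to the vertices or to the hyperplanes of an envelope, with ties broken in a fixed order. Indeed, $\tilde g$ is then determined by the signs of finitely many affine functions, and the resulting cells can be triangulated. Depth below includes the output layer.

**Proposition 2.** *For every $\delta>0$ there is a ReLU network $\mathbf H$ of width at most $\max\{D+1,4\}K$ and depth $\min\{D+1,3\}$ such that $\mathfrak m(\{x\in\Omega:\mathbf H(x)\ne\tilde g(x)\})<\delta$.*

*Proof.* Let $\sigma(t)=\max\{t,0\}$, and let $\xi_{j,0},\dots,\xi_{j,D}$ be the barycentric coordinates of the $j$th simplex. For $D\ge2$, put
$$
\mathbf H_\mu(x)=\sum_{j=1}^K\sigma\Big(1-\mu\sum_{i=0}^D\sigma\big(-\xi_{j,i}(x)\big)\Big).
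$$
The inner sum vanishes on the $j$th simplex and is positive elsewhere. For $D=1$, take as the $j$th term $s(\xi_{j,0})+s(\xi_{j,1})-1$, where $s(t)=\sigma(1+\mu t)-\sigma(\mu t)$.

In both cases, at each fixed $x$ the $j$th term equals the indicator of the $j$th simplex for all large $\mu$. By dominated convergence, $\mathfrak m(\{x\in\Omega:\mathbf H_\mu(x)\ne\tilde g(x)\})\to0$. $\square$

Padding with identity layers gives Proposition 2 of [1], which allows width $\mathcal O[D(D+1)(2^D-1)K]$ and depth $D+1$.

## V. Discussion

### A. The Prediction Conventions

**Arbitrary exterior rules.** The proof of property 2 does not use (1), so that property holds however exterior points are labeled.

Property 1 then still holds outside an arbitrarily thin collar along $\partial\Omega$. Given $\theta>0$, add to $C_c$ the points of $G_c$ at distance at least $\epsilon_1$ from $\mathcal H(g)$ and at least $\theta$ from $\partial\Omega$. They form a compact set of interior points of $G_c$. They are covered by $\mathcal S_c$ and, since $\rho<\epsilon_1$, not by $\mathcal S_{1-c}$. So every point of $\mathcal H(\tilde g)\setminus\mathcal H_{\epsilon_1}(g)$ is within $\theta$ of $\partial\Omega$.

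**The neighborhood query cannot be dropped.** If exterior points are compared with the unbounded hyperplanes of *all* envelope facets, the theorem is false for $D\ge2$.

Take $G_1=\Gamma_{0,B/2}$ and $\epsilon_1<B/2$. If only one class has retained simplices, $\tilde g$ is constant and property 2 fails for small $\epsilon_2$. Otherwise, for each $c$, extend an edge of an envelope facet of class $c$ until it meets $\partial\Omega$ at a point $y_c$. This point is determined by two samples. Almost surely it is exterior and lies on no hyperplane spanned by $D$ other samples, so $\tilde g(y_c)=c$. Since $\partial\Omega$ is connected, it meets $\mathcal H(\tilde g)$, and property 1 fails.

**The overlap cannot always be labeled arbitrarily.** Let $G_1$ be a compact nowhere dense set of positive measure in the interior of $\Omega$. Each of its points is surrounded by $G_0$. For any fixed $\rho$, Lemma 1(b) gives $G_1\subset\mathcal S_0$ with probability tending to $1$. Labeling the overlap $0$ would thus leave an error of at least $\mathfrak m(G_1)$.

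### B. Fixed Numbers of Neighbors

The algorithm in [1] presets a number of neighbors, although the proof there uses a distance threshold. To cover this variant, fix $k\ge D$ and $q\ge1$.

Call two samples neighbors if each is among the $k$ nearest to the other in the whole training set. Give an exterior point the label of its nearest envelope facet, or of any one of its $q$ nearest envelope vertices. This includes hyperplane projection onto the facets at those vertices. Points in the overlap may receive either label. All choices are assumed measurable.

**Proposition 3.** *For this classifier, with $g$ and the samples as in Proposition 1, properties 1 and 2 hold with probability tending to $1$ for all $\epsilon_1,\epsilon_2>0$.*

*Proof.* Let $f$ be the density. Almost every $x\in\Omega$ is interior to $\Omega$ and is a Lebesgue point of both $f\mathbf 1_{G_0}$ and $f\mathbf 1_{G_1}$ [14, Ch. 7]. Fix such an $x$, put $c=g(x)$, move $x$ to the origin, and magnify by $n^{1/D}$.

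In a fixed bounded Borel set $W$, the expected number of samples of class $c$ tends to $f(x)\mathfrak m(W)$, and that of the other class tends to $0$. So, with probability tending to $1$, all samples in $W$ have class $c$. By the Poisson limit of the multinomial law, the counts in disjoint bounded sets converge to independent Poisson variables with these means. Fix $\gamma>0$.

*Envelope vertices occur nearby.* In a ball of radius $10$, inscribe a regular simplex in the concentric unit sphere. Put disjoint balls around its vertices, so small that any choice of one point from each spans a simplex whose closed circumball lies at distance less than $2$ from the center. Say that the large ball holds a *cluster* if it contains one sample in each small ball, $k-D$ samples at radii strictly between $2$ and $3$, and no others.

These $k+1$ samples are neighbors of one another and of nothing else. When they all have class $c$, the inner $D+1$ span a retained Delaunay simplex. The cluster then carries an isolated piece of the trimmed complex, so it contains an envelope vertex.

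In the limit, disjoint large balls hold clusters independently, with the same positive probability. Taking enough of them, we find $L$ such that $\Gamma_{0,L}$ contains $q$ envelope vertices with probability at least $1-\gamma-o(1)$.

*Long simplices do not occur nearby.* Suppose a retained simplex meets $\Gamma_{0,L}$ at $y$, and its longest edge $uv$ has length at least $t\ge L$. The open ball with center $u$ and radius $\|u-v\|$ holds at most $k$ samples and has $y$ in its closure. Shrinking it toward $y$ gives a ball of radius $t$ centered in $\Gamma_{0,2t}$. This ball contains $\Gamma_{tz,t/2}$ for some $z$ in a fixed finite $\tfrac14$-net of $\Gamma_{0,2}$. For large $t$, the limiting probability that one of these finitely many balls holds at most $k$ samples is below $\gamma$.

*Property 2.* With probability at least $1-2\gamma-o(1)$, the ball $\Gamma_{0,L}$ contains $q$ envelope vertices, and every retained simplex meeting it lies in $\Gamma_{0,2t}$ and has class $c$. Then $\tilde g(x)=c$. Since $\gamma$ is arbitrary, $\mathbb P(\tilde g(x)\ne g(x))\to0$ for almost every $x$. Fubini's theorem, dominated convergence and Markov's inequality give property 2.

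*Property 1.* Return to the original scale, and take a finite $\epsilon_1/3$-net of $\Omega$ consisting of such points $x$. With probability tending to $1$, each net point has $q$ envelope vertices within $\epsilon_1/3$. Also partition $\Omega$ into finitely many cubes of diameter at most $\epsilon_1/3$. With probability tending to $1$, each cube holds more than $k$ samples, so all retained simplices have diameter at most $\epsilon_1/3$. On these events, every prediction is the label of a sample within $\epsilon_1$. Property 1 follows from (2) as before. $\square$

## VI. Conclusion

The universal boundary approximation theorem reduces to one covering statement: a compact set of points surrounded by a class is, with high probability, covered by short Delaunay simplices of that class. This yields both the location of the learned boundary and the $L_2$ bound, with no estimate on the true boundary. Bounding the constants $M$ and $p$ under regularity assumptions would turn the argument into a convergence rate.
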